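# On Teaching Randomized Learners by Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how much extra memory a randomized learner needs if its teacher may only correct it. In the model of Balbach and Zeugmann, we compare the best teacher that gives only counterexamples to a learner with memory size $k$ with the best unrestricted teacher for memory size $\mu\le k$. The worst-case ratio of the expected teaching times is $\Theta(k/(k-\mu+1))$, and it is exactly $1$ once $k\ge 2\mu-1$. Thus, doubling the memory always compensates for the restriction, whereas $o(\mu)$ additional cells leave an unbounded loss.

For $k=\mu$ the ratio lies between $(\mu+1)^2/(4\mu)$ and $\mu$. Hence, mind change forcing teachers can be suboptimal for every memory size $1<\mu<\infty$. This settles a problem left open by Balbach and Zeugmann.

## 1. Introduction

A teacher who sees the student's hypothesis can give two kinds of examples. A *counterexample* contradicts the hypothesis, and a *confirming example* agrees with it. Often only the first kind is available. An oracle answering equivalence queries (cf. Angluin [1]) may choose its answers helpfully, but each of them must be a counterexample. Likewise, confirming examples are lost on a student who memorizes only mistakes.

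We study this restriction in the model of Balbach and Zeugmann [3]. The learner remembers the last $\mu$ examples. Whenever its hypothesis is contradicted, it draws a new one uniformly from the concepts consistent with its memory. A confirming example causes no draw, but it does enter the memory. So the teacher can use it to arrange the order in which examples will later be forgotten.

Let us consider $\mu=2$ and four examples $a,b,c,d$. Suppose that only the pairs $\{a,b\}$, $\{b,c\}$, and $\{c,d\}$ leave few consistent concepts. By repeating $a,b,c,d$, the teacher gives the learner a good chance in three rounds out of four. But the hypothesis held after $c,d$ may agree with $a$, and then a teacher restricted to counterexamples has to take another route. In Section 6 we shall meet a class on which such a teacher gets only two good rounds out of three.

The damage comes from forgetting, so more memory should repair it. This suggests our question. *How much additional memory makes up for the loss of confirming examples?*

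Let $\rho(\mu,k)$ be the largest possible ratio between the optimal time for teaching a $k$-memory learner by counterexamples and the optimal time for teaching a $\mu$-memory learner by arbitrary examples. We show that for all $k\ge\mu\ge1$,

$$\frac1{30}\cdot\frac{k}{k-\mu+1}\;\le\;\rho(\mu,k)\;\le\;\frac{k}{k-\mu+1},\qquad\text{and}\qquad \rho(\mu,k)=1\ \text{ if } k\ge2\mu-1 .$$

For equal memory sizes we improve the lower bound to $(\mu+1)^2/(4\mu)$.

Section 3 proves that holding a wrong hypothesis is never better than drawing a fresh one. In Section 4 this is used to turn an optimal teacher into one that gives only counterexamples. Section 5 provides tools for the lower bounds, which are shown in Sections 6 and 7.

The closest earlier work is [3], where teachers giving only counterexamples are called *mind change forcing*. They are shown there to be optimal for $\mu=1$ and $\mu=\infty$, and it is left open whether they are optimal for $1<\mu<\infty$. In our notation, that problem asks whether $\rho(\mu,\mu)=1$. The later papers [4, 5] characterize optimal teachers for memoryless learners and for learners with infinite memory and feedback. We know of no solution to the open problem, and of no work trading memory for confirming examples. Counterexamples that are not chosen helpfully are studied, e.g., in [2, 6].

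The expression $k/(k-\mu+1)$ is familiar from Sleator and Tarjan's [10] analysis of paging, and we borrow their counting argument for one of our upper bounds. Postponing an action until it is needed is also a standard idea (cf. the lazy algorithms of [9] and the conservative algorithms of [7]). Here, however, postponing an example changes the distribution of all later hypotheses, which is why Section 3 is needed. The paging lower bound does not carry over either. It lets an adversary choose the requests, whereas our examples are chosen by a teacher who wants to help.

## 2. Preliminaries

### 2.1. *Notations*

Let $X$ be a finite nonempty instance space, $\mathcal C\subseteq2^X$ a concept class, and $c^*\in\mathcal C$ the target. All other concepts in $\mathcal C$ are called *wrong*. Examples are always labeled according to $c^*$, so we identify an example with its instance.

An example $x$ *refutes* a concept $h$ iff $h$ and $c^*$ differ on $x$. For a set or list $S$ of examples, $\mathcal C(S)$ is the set of concepts refuted by no member of $S$. It always contains $c^*$. For a list $W$, we write $W\circ_\mu x$ for the result of appending $x$ and then keeping only the last $\mu$ entries.

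### 2.2. *The Teaching Model*

**The Learner.** The learner $L_k$, called $L_k^+$ in [3], starts with an empty memory and a special hypothesis $h_0=\mathit{init}$ that is refuted by every example. In round $t$ it receives an example $x_t$. Its memory $S_t$ then consists of the examples of the last $k$ rounds, or of all rounds if $t<k$. If $x_t$ refutes $h_{t-1}$, the learner *draws* $h_t$ uniformly from $\mathcal C(S_t)$. Otherwise $h_t=h_{t-1}$.

**The Teacher.** The teacher knows $\mathcal C$ and $c^*$ and sees every hypothesis. It may use the whole history and may randomize. The *teaching time* $\tau$ is the first $t$ with $h_t=c^*$. The learner never leaves $c^*$, so we stop the process there.

DEFINITION 1. *A teacher is* forcing *iff $x_t$ refutes $h_{t-1}$ for all $t\le\tau$. For given $\mathcal C$ and $c^*$, let $E_k$ be the infimum of $\mathbb E[\tau]$ over all teachers for $L_k$, and let $F_k$ be the infimum over all forcing teachers. For $k\ge\mu$ we set*

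$$\rho(\mu,k):=\sup_{\mathcal C,\,c^*}\;\frac{F_k}{E_\mu}.$$

The class $\{c^*\}$ shows that $\rho(\mu,k)\ge1$. Note that $F_k$ is also the optimal teaching time for the variant of $L_k$ that stores only counterexamples, since a confirming example leaves the state of that learner unchanged.

LEMMA 1.

(1) *For all $t\ge1$ we have $h_t\in\mathcal C(S_t)$.*

(2) *Under a forcing teacher, two rounds with the same example are more than $k$ apart.*

(3) *Let the learner be in any state with a hypothesis other than $c^*$. Let a teacher give a bounded, possibly adaptively chosen, number of examples, such that at least one draw is certain to occur. Then the distribution $p$ of the final hypothesis satisfies $p(h)\le p(c^*)$ for all $h\in\mathcal C$.*

*Proof.* Statement (1) follows by induction on $t$. It implies that an example refuting $h_{t-1}$ is not in $S_{t-1}$, which gives (2).

For (3), note that in every round, given the past, $c^*$ is at least as likely to be drawn as $h$. The final hypothesis can be $h$ only if $h$ is drawn in some round. The events "$c^*$ is drawn in round $t$" are disjoint, and each makes $c^*$ the final hypothesis. Summing over the rounds proves (3). ∎

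By (3), one pass through $X$ succeeds with probability at least $1/|\mathcal C|$. So the target can be reached from every state within $|X|\cdot|\mathcal C|$ expected rounds.

## 3. Wrong Hypotheses and Fresh Draws

Fix a finite $\mu$. A state of $L_\mu$ is either $(\langle\rangle,\mathit{init})$ or a pair $(W,h)$, where $W$ is a nonempty list of at most $\mu$ examples and $h\in\mathcal C(W)$. We set $H_0:=0$ and $H_n(W,c^*):=0$. Let $G_n(W)$ be the average of $H_n(W,h)$ over all $h\in\mathcal C(W)$. For $h\ne c^*$ let

$$H_{n+1}(W,h):=1+\min_{x\in X}\begin{cases}G_n(W\circ_\mu x)&\text{if $x$ refutes $h$,}\\ H_n(W\circ_\mu x,\,h)&\text{otherwise.}\end{cases}\tag{1}$$

By induction, $H_n(W,h)$ is the optimal expected number of remaining rounds when at most $n$ of them are counted. These values are nondecreasing in $n$ and at most $|X|\cdot|\mathcal C|$. Hence $H_n$ and $G_n$ have limits $H$ and $G$. The limits satisfy (1) without the indices, and $H(\langle\rangle,\mathit{init})\le E_\mu$. We denote by $\pi(W,h)$ an example attaining the minimum in the limit equation.

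One might expect that a lucky wrong hypothesis can be better than an average one. The next lemma excludes this.

LEMMA 2. *For every nonempty $W$ and every wrong $h\in\mathcal C(W)$ we have $H(W,h)\ge G(W)$. Consequently, if $p$ is a distribution on $\mathcal C(W)$ with $p(h)\le p(c^*)$ for all $h$, then*

$$\sum_{h\in\mathcal C(W)}p(h)\,H(W,h)\le G(W).$$

*Proof.* We show $H_n(W,h)\ge G_n(W)$ for all $W$ and all wrong $h\in\mathcal C(W)$ by induction on $n$. The case $n=0$ is trivial.

Let $x$ attain the minimum in (1) for $(W,h)$. Put $W':=W\circ_\mu x$ and $\gamma:=G_n(W')$. Whether or not $x$ refutes $h$, the induction hypothesis gives

$$H_{n+1}(W,h)\ge1+\gamma .$$

For wrong $g\in\mathcal C(W')$ let $\Delta(g):=H_n(W',g)-\gamma$. These numbers are nonnegative by the induction hypothesis. Their sum is $\gamma$, because $\gamma$ is the average of $H_n(W',\cdot)$ and $H_n(W',c^*)=0$.

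Now we use the same example $x$ for every wrong $g\in\mathcal C(W)$. If $x$ refutes $g$, then $H_{n+1}(W,g)\le1+\gamma$. Otherwise $g\in\mathcal C(W')$ and $H_{n+1}(W,g)\le1+\gamma+\Delta(g)$. With $v:=|\mathcal C(W)|$ we obtain

$$v\cdot G_{n+1}(W)\le(v-1)(1+\gamma)+\gamma\le v\,(1+\gamma).$$

This completes the induction, and the first statement follows in the limit.

For the second statement, observe that $H(W,h)-G(W)$ can be negative only for $h=c^*$. Therefore

$$\sum_h p(h)\bigl(H(W,h)-G(W)\bigr)\le p(c^*)\sum_h\bigl(H(W,h)-G(W)\bigr)=0,$$

where both sums range over $\mathcal C(W)$. ∎

## 4. Replacing Confirming Examples by Memory

The teacher $T_\mu$ in Figure 1 maintains the memory $W$ of an imaginary $\mu$-memory learner. It passes an entry of $W$ to the real learner only when that entry is a counterexample. Thus $T_\mu$ is forcing. We call one execution of lines 1 and 2 a *step*. A step may take no round at all or several rounds.

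> Initially $W:=\langle\rangle$. Repeat while the learner's hypothesis $h$ is not $c^*$:
>
> 1 $\;W:=W\circ_\mu\pi(W,h)$;
>
> 2 **while** some entry of $W$ refutes the learner's current hypothesis **do** give such an entry.

Figure 1: The forcing teacher $T_\mu$.

THEOREM 1. *Let $\mathcal C$ be a class, $c^*\in\mathcal C$ a target, and $k\ge\mu$. Then*

(1) *$F_k\le\dfrac{k}{k-\mu+1}\cdot E_\mu$;*

(2) *$F_k\le E_\mu$ if $k\ge2\mu-1$.*

*Both bounds are achieved by $T_\mu$.*

*Proof.* By Lemma 1 (2), the loop in line 2 ends after at most $\mu$ rounds. Afterwards the hypothesis lies in $\mathcal C(W)$. So $(W,h)$ is a state of $L_\mu$ at the beginning of each step, and $T_\mu$ is well defined. Let $N$ be the number of steps.

**Claim:** $\mathbb E[N]\le E_\mu$.

*Proof.* Consider a step starting in $(W,h)$. Let $x:=\pi(W,h)$ and $W':=W\circ_\mu x$.

If $x$ does not refute $h$, then $h\in\mathcal C(W')$ and no example is given. The new state has the value $H(W',h)=H(W,h)-1$.

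If $x$ refutes $h$, then at least one draw occurs, and the step ends with a hypothesis $h'\in\mathcal C(W')$. Lemma 1 (3) and Lemma 2 yield $\mathbb E[H(W',h')]\le G(W')=H(W,h)-1$.

So every step lowers the nonnegative quantity $H$ by at least $1$ in conditional expectation. Hence $\mathbb E[\min\{N,n\}]\le H(\langle\rangle,\mathit{init})\le E_\mu$ for all $n$. ∎ (Claim)

It remains to compare rounds with steps. Let $y_s$ be the example appended in step $s$, and let $s(t)$ be the step containing round $t$. In step $s$ only examples $y_i$ with $s-\mu<i\le s$ can be given.

(1) For $t\le k$, the examples $x_1,\dots,x_t$ are distinct and occur among $y_1,\dots,y_{s(t)}$. Thus $s(t)\ge t$. Furthermore, if $t+k\le\tau$, the $k+1$ distinct examples $x_t,\dots,x_{t+k}$ occur among the $y_i$ with $s(t)-\mu<i\le s(t+k)$. Thus

$$s(t+k)\ge s(t)+k-\mu+1 .$$

By induction, $s(t)\ge t(k-\mu+1)/k$ for all $t\le\tau$. Therefore $\tau\le Nk/(k-\mu+1)$.

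(2) We charge round $t$ to an index $i$ with $x_t=y_i$ and $s(t)-\mu<i\le s(t)$. Suppose that two rounds $t<t'$ are charged to the same $i$. Then $t'>t+k$, and the rounds $t,\dots,t+k$ all belong to the steps $i,\dots,i+\mu-1$. Their $k+1$ distinct examples must occur among the $y_j$ with $|j-i|<\mu$. This is impossible, since $2\mu-1\le k$. Hence $\tau\le N$. ∎

Part (2) also holds for $k=\infty$, where no example is given twice. By Fact 6 in [3], some optimal teacher for $L_\infty$ finishes within $|X|$ rounds, so $E_{|X|}\le E_\infty$. Taking $\mu=|X|$, we recover the result $F_\infty=E_\infty$ of [3].

The teacher $T_\mu$ does not depend on $k$. By the usual device of restarts with growing time limits (cf. [8]), the dependence on $\mu$ can be removed as well.

COROLLARY 2. *For every $\mathcal C$ and $c^*$ there is a single forcing teacher that, for every $k$, teaches $L_k$ in expected time at most $30\,E_{\lceil k/2\rceil}$.*

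*Proof.* The teacher works in phases $j=0,1,\dots$. Let $\mu_j$ be the least $\mu$ with $E_\mu\le2^j$; if there is none, the phase is skipped. In phase $j$ the teacher gives one arbitrary counterexample. Then it runs $T_{\mu_j}$ afresh for at most $4\cdot2^j$ rounds, using $\pi(\langle\rangle,\mathit{init})$ in the first step. So the phase has at most $5\cdot2^j$ rounds.

Let $J\ge0$ be least with $2^J\ge E_{\lceil k/2\rceil}$. For $j\ge J$ we have $k\ge2\mu_j-1$. The extra counterexample guarantees a draw before the end of the first step. Hence the Claim and the charging argument above apply to the restarted teacher. By Markov's inequality, each phase $j\ge J$ fails with conditional probability at most $1/4$. The expected time is therefore at most

$$\sum_{j\le J}5\cdot2^j+\sum_{i\ge1}4^{-i}\cdot5\cdot2^{J+i}\le15\cdot2^J\le30\,E_{\lceil k/2\rceil}.$$

∎

## 5. Imposing an Order on the Examples

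In our lower bounds the target is $c^*=\emptyset$, so $x$ refutes $h$ iff $x\in h$. To obtain many almost identical concepts we use *tags*, i.e., instances that belong to one concept only.

In both constructions, some sets $S$ of at most $k$ examples will be declared *good*. A round $t$ is good iff $S_t$ is. Moreover, for every $S$, some wrong concepts in $\mathcal C(S)$ will be declared *typical for $S$*.

DEFINITION 2. *A sequence $x_1,\dots,x_n$ is* regular *iff every $x_t$ with $t\ge2$ belongs to a concept that is typical for $S_{t-1}$.*

In a regular sequence $x_t\notin S_{t-1}$, so equal examples are more than $k$ rounds apart. The next lemma reduces lower bounds to counting good rounds.

LEMMA 3. *Suppose that a uniform draw from $\mathcal C(S)$ fails to be typical with probability at most $1/m$ if $S$ is good, and at most $1/m^2$ otherwise. Suppose also that every regular sequence of length $n$ has at most $\alpha n+\beta$ good rounds. Then*

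$$F_k\ge\frac{m-\beta}{\alpha+1/m}.$$

*Proof.* Take a forcing teacher with $\mathbb E[\tau]<\infty$. Every round has a draw. Let $\sigma$ be the first round whose draw is not typical. Then $\sigma\le\tau$, since $c^*$ is never typical, and $x_1,\dots,x_\sigma$ is regular. Summing the conditional probabilities of the events $\sigma=t$ gives

$$1\le\frac{\alpha\,\mathbb E[\sigma]+\beta}{m}+\frac{\mathbb E[\sigma]}{m^2}.$$

Solving for $\mathbb E[\sigma]$ proves the lemma. ∎

Our classes make a forcing teacher give certain examples $\ell_1,\ell_2,\dots$ in increasing order, although the learner ought to forget them in decreasing order. The teacher can try to rearrange the memory by giving forgotten examples again. To show that this is slow, we link the rounds into chains.

DEFINITION 3. *A list of distinct instances $\ell_1,\ell_2,\dots$ is a* ladder *for a regular sequence iff $x_t=\ell_j$ with $t\ge2$ implies $\ell_1,\dots,\ell_{j-1}\in S_{t-1}$.*

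*Let $q\ge1$. If $t\ge2$ and $x_t=\ell_j$ with $j>q$, the* parent *of round $t$ is the unique round among $t-k,\dots,t-1$ in which $\ell_{j-q}$ was given. The parent relation divides the rounds with examples from the ladder into connected components, called* $q$-chains.

*A chain is* alive at $t$ *iff it contains one of the rounds $t-k+1,\dots,t$. For $s<t$, it* dies in $(s,t]$ *iff it is alive at $s$ but not at $t$.*

LEMMA 4. *Consider a ladder for a regular sequence of length $n$.*

(1) *There are at most $1+q\lceil n/(k+1)\rceil$ $q$-chains.*

(2) *A chain dies in at most one member of any family of disjoint intervals.*

(3) *Let $x_e=\ell_j$, and let the chain of round $e$ be alive at $t\ge e$. Then $S_t$ contains some $\ell_{j'}$ with $j'\ge j$ and $j'\equiv j\pmod q$. If $t\ge e+k$, one can take $j'>j$.*

*Proof.* No round has two children, because they would carry the same example and be less than $k$ apart. So every chain is a path, along which time increases and the index grows by $q$ at each link.

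A chain starts in round $1$ or with one of $\ell_1,\dots,\ell_q$. Each of these examples is given at most $\lceil n/(k+1)\rceil$ times. This shows (1).

Consecutive rounds of a chain are at most $k$ apart. Thus the times at which it is alive form an interval, and (2) follows.

For (3), take the last round $e'\le t$ of the chain. Then $e'\ge e$ and $e'>t-k$, so $x_{e'}$ is the required member of $S_t$. If $t\ge e+k$, then $e'>e$. ∎

## 6. Learners with Equal Memory

THEOREM 3. *For every $\mu\ge1$ we have $\rho(\mu,\mu)\ge(\mu+1)^2/(4\mu)$. In particular, for every $1<\mu<\infty$ there are a class and a target for which no forcing teacher is optimal for $L_\mu$.*

*Proof.* Let $k=\mu$, and let $m$ and $B$ be large integers. The instances are $\ell_1,\dots,\ell_{\mu+1}$, $r_1,\dots,r_{\mu+1}$, and tags. For all $i,j\ge0$ with $i+j\le\mu$, the class contains $mB^{\mu-i-j}$ concepts of *type* $(i,j)$. Each of them consists of $\ell_{i+1}$, $r_{j+1}$, and its own tag. The only other concept is $c^*=\emptyset$.

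For a set $S$ of at most $\mu$ examples, let $i(S)$ be the largest $i\ge0$ with $\ell_1,\dots,\ell_i\in S$. Define $j(S)$ in the same way for $r_1,r_2,\dots$. We call $S$ good iff $i(S)+j(S)=\mu$; such a set has no elements besides these two initial segments. The concepts of type $(i(S),j(S))$ in $\mathcal C(S)$ are typical for $S$.

Every wrong concept in $\mathcal C(S)$ has a type $(i,j)$ with $i\ge i(S)$ and $j\ge j(S)$. So if $S$ is good, $\mathcal C(S)$ consists of $c^*$ and $m$ typical concepts. Otherwise, let $\nu:=\mu-i(S)-j(S)\ge1$. Then $\mathcal C(S)$ contains at least $mB^\nu-\mu$ typical concepts and at most $1+(\mu+1)^2mB^{\nu-1}$ others. Given $m$, we fix $B$ so large that the first assumption of Lemma 3 holds.

**Claim A:** $E_\mu\le\dfrac{2\mu}{\mu+1}(m+1)+2\mu$.

*Proof.* The teacher repeats the sequence

$$\ell_\mu,\dots,\ell_1,\;r_1,\dots,r_\mu .$$

For $j=0,\dots,\mu$, the memory after round $\mu+j$ of a period is the good set $\{\ell_1,\dots,\ell_{\mu-j},r_1,\dots,r_j\}$. Call these rounds *trials*.

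No wrong concept is consistent with the memory at two consecutive trials. Thus a draw must occur between an unsuccessful trial and the end of the next one. A draw also occurs by the end of the first trial. By Lemma 1, at each trial the learner holds $c^*$ with conditional probability at least $1/(m+1)$. So the expected number of trials is at most $m+1$. The $n$-th trial takes place by round $2\mu n/(\mu+1)+2\mu$. ∎ (Claim A)

**Claim B:** *A regular sequence of length $n$ has at most $2n/(\mu+1)+5$ good rounds.*

*Proof.* A concept typical for $S$ contains only $\ell_{i(S)+1}$, $r_{j(S)+1}$, and a tag. Hence both $\ell_1,\ell_2,\dots$ and $r_1,r_2,\dots$ are ladders. By Lemma 4 (1), together they have at most $2n/(\mu+1)+4$ chains for $q=1$. By Lemma 4 (2), it suffices to show that a chain dies in $(s,t]$ whenever $s<t$ are consecutive good rounds.

First, assume that $S_s$ and $S_t$ are different sets. Then one of $i(\cdot)$ and $j(\cdot)$ has decreased, say $i(S_t)<i(S_s)=:i$. So $\ell_i\in S_s$, but $S_t$ contains no $\ell_{i'}$ with $i'\ge i$. By Lemma 4 (3), the chain of the round that put $\ell_i$ into $S_s$ is not alive at $t$.

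Second, assume that $S_s$ and $S_t$ are the same set. Then $x_{s+1}\notin S_t$, and thus $t>s+\mu$. By symmetry, let $i:=i(S_s)\ge1$. Since $S_t$ contains no $\ell_{i'}$ with $i'>i$, the last part of Lemma 4 (3) shows that the chain of the round that put $\ell_i$ into $S_s$ is not alive at $t$. ∎ (Claim B)

Lemma 3 and Claim B give $F_\mu\ge(1-o(1))\,m(\mu+1)/2$ as $m\to\infty$. Dividing by the bound of Claim A proves the inequality. Finally, $(\mu+1)^2>4\mu$ for all $\mu\ge2$. ∎

For $\mu=2$ this is the class announced in the Introduction, with $(a,b,c,d)=(\ell_2,\ell_1,r_1,r_2)$.

## 7. Learners with Additional Memory

A single additional memory cell removes the difficulty in the class above, because the $\mu+1$ examples $\ell_1,\dots,\ell_\mu,r_1$ refute all wrong concepts. For $k>\mu$ we need a class in which further examples hardly shrink $\mathcal C(S)$ once $S$ is good. We obtain it by replacing the second ladder with a tree of large degree.

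THEOREM 4. *For all $k\ge\mu\ge1$ we have $\rho(\mu,k)\ge\dfrac{k}{30\,(k-\mu+1)}$.*

*Proof.* The case $\mu=1$ follows from $\rho\ge1$, so let $\mu\ge2$. Put $d:=k-\mu+1$. Let $m$ and $B$ be large integers, and let $A$ be an alphabet with $m+k\mu$ letters. The instances are $\ell_1,\dots,\ell_{\mu-1}$, the words over $A$ of length $1,\dots,\mu$, and tags. Every word counts as a prefix of itself. A *branch of length $j$* is the set of nonempty prefixes of a word of length $j$.

Besides $c^*=\emptyset$, the class contains two kinds of concepts.

- For each $a\in A$, the *letter concept* $h_a$ consists of all words containing $a$.
- Let $0\le i\le\mu-1$, and let $Q$ be any set of words containing no branch of length $\mu-i$. Then there are $B^{\mu-i}$ concepts of *type* $(i,Q)$. Each consists of all words outside $Q$, its own tag, and, if $i<\mu-1$, the instance $\ell_{i+1}$.

For a set $S$ of at most $k$ examples, let $i(S)\le\mu-1$ be the largest $i\ge0$ with $\ell_1,\dots,\ell_i\in S$. We call $S$ good iff it contains a branch of length $\mu-i(S)$. In this case we fix such a branch $P(S)$. The elements of $S$ outside $P(S)\cup\{\ell_1,\dots,\ell_{i(S)}\}$ are called *spare*. A good set has at most $k-\mu=d-1$ spare elements.

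If a concept of type $(i,Q)$ lies in $\mathcal C(S)$, then $i\ge i(S)$ and $Q$ contains all words of $S$. For good $S$ this is impossible, since $Q$ would contain a branch of length $\mu-i$. So for good $S$, the set $\mathcal C(S)$ consists of $c^*$ and those $h_a$ whose letter occurs in no word of $S$. There are at least $m$ such letter concepts, and we declare them typical.

If $S$ is not good, the typical concepts are those in $\mathcal C(S)$ whose type has first component $i(S)$. Let $\nu:=\mu-i(S)\ge1$. Taking for $Q$ the words of $S$, we see that there are at least $B^\nu-k$ of them. The number of other concepts in $\mathcal C(S)$ is at most $KB^{\nu-1}$, where $K$ depends only on $m$, $k$, and $\mu$. Given $m$, we fix $B$ so large that the first assumption of Lemma 3 holds.

**Claim A:** $E_\mu\le2(m+k\mu+1)+2\mu$.

*Proof.* The teacher works in periods of the form

$$\ell_{\mu-1},\dots,\ell_1,\;w_1,\dots,w_\mu ,$$

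where $w_1$ is a letter and $w_{j+1}$ extends $w_j$ by one letter. Call the rounds in which words are given *trials*. After $w_j$, the memory of $L_\mu$ is the good set $\{\ell_1,\dots,\ell_{\mu-j},w_1,\dots,w_j\}$. So the learner holds $c^*$ or some $h_a$. In the latter case the teacher chooses $a$ as the last letter of the next word, also if that word belongs to the next period. The very first word is arbitrary.

Thus a draw occurs between an unsuccessful trial and the end of the next one, and also by the end of the first trial. By Lemma 1, each trial succeeds with conditional probability at least $1/(|A|+1)$. The $n$-th trial takes place by round $2n+2\mu$. ∎ (Claim A)

Now consider a regular sequence of length $n$. A concept typical for $S$ contains no $\ell_j$ except possibly $\ell_{i(S)+1}$. Hence $\ell_1,\dots,\ell_{\mu-1}$ is a ladder. We use its chains for $q=2d$. The description of the typical concepts for good sets also gives the following property.

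> $(*)$ If round $t<n$ is good, then $x_{t+1}$ is a word, and it is not a prefix of any word in $S_t$.

**Claim B:** *Let $t_0<t_1<\dots<t_{5d}=t$ be good rounds with $t-t_0\le k$. Then there is an $s$ with $t_0\le s<t$ such that at least $d$ chains die in $(s,t]$.*

*Proof.* An example given after round $t_0$ stays in the memory at least until round $t$. In particular, the $5d$ distinct words $x_{t_0+1},\dots,x_{t_{5d-1}+1}$ lie in $S_t$. At most $d-1$ of them are spare. So we can choose $4d$ of them in $P:=P(S_t)$, say $u_1,\dots,u_{4d}$ in the order in which they were given.

Of any two words in $P$, one is a prefix of the other. By $(*)$, a later $u_j$ is not a prefix of an earlier one. Hence the lengths of the $u_j$ strictly increase, and

$$|P|\ge|u_{d+1}|+3d-1.\tag{2}$$

Let $s$ be the good round immediately before $u_{d+1}$ was given, and let $P':=P(S_s)$. The words $u_1,\dots,u_d$ lie in $S_s$ and cannot all be spare there. So one of them, say $u$, lies in $P'$.

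Consider any $w\in P'$ with $|w|\ge|u_{d+1}|$. Then $u$ is a proper prefix of $w$. By $(*)$, the word $w$ was not in the memory just before $u$ was given. As $w\in S_s$, it was given after $u$, and therefore $w\in S_t$. On the other hand, $w\notin P$. For otherwise $u_{d+1}$ would be a prefix of $w\in S_s$, contrary to $(*)$.

Thus every such $w$ is spare in $S_t$. There are at most $d-1$ of them, and so

$$|P'|\le|u_{d+1}|+d-2.\tag{3}$$

Let $i:=i(S_t)$. From (2) and (3) we get $i(S_s)-i=|P|-|P'|\ge2d$. Hence $\ell_{i+1},\dots,\ell_{i+2d}\in S_s$. Their indices are distinct modulo $2d$, so the rounds that put them into $S_s$ belong to $2d$ different chains, all alive at $s$.

By Lemma 4 (3), each of these chains that is still alive at $t$ yields an $\ell_j\in S_t$ with $j>i$ in its own residue class. These elements are distinct and spare in $S_t$. Consequently, at most $d-1$ of the $2d$ chains are alive at $t$. ∎ (Claim B)

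We divide the good rounds into blocks of $5d+1$ consecutive ones, where each block begins with the last round of the preceding block. An incomplete final block is discarded. At most $n/k$ blocks have $t_{5d}-t_0>k$. By Claim B and Lemma 4 (1) and (2), the number of other blocks is at most

$$\frac{1+2d\lceil n/(k+1)\rceil}{d}\le\frac{2n}{k}+3 .$$

So the sequence has at most $5d\,(3n/k+4)$ good rounds.

Lemma 3 with $\alpha=15d/k$ and $\beta=20d$ gives $F_k\ge(1-o(1))\,mk/(15d)$ as $m\to\infty$. By Claim A, $E_\mu\le(2+o(1))\,m$. The theorem follows. ∎

We can now answer the question from the Introduction.

COROLLARY 5. *Let $\mu\ge2$.*

(1) *If $k=(1+\varepsilon)\mu$ is an integer and $1/\mu\le\varepsilon\le1$, then $\dfrac1{60\,\varepsilon}\le\rho(\mu,k)\le\dfrac2\varepsilon$.*

(2) *Let $k^*(\mu)$ be the least $k\ge\mu$ such that $F_k\le E_\mu$ for all classes and targets. Then*

$$\max\Bigl\{\mu+1,\ \tfrac{30}{29}(\mu-1)\Bigr\}\le k^*(\mu)\le2\mu-1 .$$

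*In particular, $k^*(\mu)-\mu=\Theta(\mu)$ and $k^*(2)=3$.*

*Proof.* In (1), the quotient $k/(k-\mu+1)$ lies between $1/(2\varepsilon)$ and $2/\varepsilon$, so Theorems 1 and 4 apply.

The upper bound in (2) is Theorem 1 (2). Theorem 3 excludes $k=\mu$. By Theorem 4, $\rho(\mu,k)\le1$ implies $k\le30(k-\mu+1)$, that is, $29k\ge30(\mu-1)$. ∎

## 8. Conclusions and Future Work

Confirming examples never change the learner's hypothesis, and they are not needed when the memory size is one or infinite. For every other memory size $\mu$ they can speed up teaching, and the largest possible speed-up is $\Theta(\mu)$. Additional memory reduces this advantage at the rate $\Theta(k/(k-\mu+1))$. With twice the memory, a helpful equivalence oracle is at least as fast as any teacher for the original learner.

Our bounds do not determine the constants. For $k=\mu$ they differ by a factor less than $4$, and in general by a factor of at most $30$. The exact value of $k^*(\mu)$ remains open for $\mu\ge3$. Finally, the classes in our lower bounds have size at least exponential in $\mu$. It would be interesting to know how much confirming examples can help on classes of polynomial size.
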